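\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round,comma]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\D}{\Delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}

\title{Optimal rates for hypoelliptic diffusions\\ observed through linear filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a two-dimensional hypoelliptic diffusion is sampled $n$ times with step $\D_n$, the drift parameter of the smooth coordinate is estimated at the rate $\sqrt{n/\D_n}$. We study how far this rate can be raised if linear measurements of the path are recorded instead of its values. The process is ergodic, the parameter enters linearly, there is no measurement error, and $n\D_n\to\infty$, $n\D_n^2\to0$. If both coordinates are blurred by a cubic spline before sampling, an explicit estimator converges at the rate $\sqrt{n/\D_n^2}$. The rate becomes $\sqrt{n/\D_n^6}$ when the smooth drift has the form $F(x)+cy$, $c\neq0$. For additive noise we prove that no fixed finite family of compactly supported filters does better, provided that the second derivative of the smooth drift (in $y$ in the first case, in $x$ in the second) has no zero and decays at most polynomially. The FitzHugh-Nagumo model violates this condition at one point. For its time scale parameter, with known stimulus, the optimal rate over all such families is $\sqrt{n/\D_n^7}$.
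\end{abstract}

\textit{Keywords:} parametric inference, hypoelliptic diffusions, filtered observations, minimax lower bound, FitzHugh-Nagumo model

\section{Introduction}

In many models of neuroscience and mechanics the noise acts on some coordinates and reaches the others only through the drift. In such \textit{hypoelliptic} systems, a continuous record determines the parameters of a noiseless equation exactly. The whole statistical error is therefore created by the sampling, and one may ask how much of it can be avoided.

We consider the system
\begin{equation}\label{eq:system}
\begin{cases}
dX_t=a_1(Z_t;\theta)\,dt\\
dY_t=a_2(Z_t)\,dt+b(Z_t)\,dW_t,
\end{cases}
\qquad a_1(z;\theta)=f(z)+\theta^\top g(z),
\end{equation}
where $Z_t=(X_t,Y_t)\in\R^2$, $W$ is a Brownian motion, $f$ and $g$ are known, and $\theta$ belongs to a compact set $\Theta$. We call $X$ smooth and $Y$ rough. The goal is to estimate $\theta$ from data recorded with step $\D=\D_n$ on $[0,T]$, where
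\begin{equation}\label{eq:design}
T=n\D\to\infty,\qquad n\D^2\to0 .
\end{equation}

We first recall what is known for the point observations $Z_{i\D}$. \cite{DS} obtain the rate $\sqrt{n/\D}$ when the parameters of the rough equation are given. \cite{M}, whose work is our starting point, treats all the parameters with one contrast built on local linearization. That paper arrives at the same rate under \eqref{eq:design}, for $g$ depending on $x$ only, and applies the method to the FitzHugh-Nagumo model. \cite{GY} reduce the asymptotic variance. \cite{IB} and \cite{UYY} weaken the second condition in \eqref{eq:design} to $n\D^p\to0$. The rate is the same in all these works.

A recording device, however, usually filters the signal before sampling it. \cite{GG} prove that local averages of a diffusion carry the same information on the diffusion parameter as point values. \cite{FO} extend this result to degenerate systems whose smooth drift contains no parameter, and show that recording both kinds of data doubles the information. The closest precedent for our question is \cite{Ch}, who finds that in linear cointegrated systems averaged data give more efficient estimators than point data. In these results the filter affects at most the constants.

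In this paper we show that for \eqref{eq:system} it affects the rate, and we determine the best rate in three situations. For additive noise, and under the assumptions of Theorems \ref{thm:upper}--\ref{thm:fhn}, the optimal rates are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\hline
Smooth drift & Point values & Best linear filters\\
\hline
$\partial^2_{yy}a_1\neq0$ & $\sqrt{n/\D}$ & $\sqrt{n/\D^2}$\\
$F(x)+cy$ with $F''\ne0$, $c\ne0$ & $\sqrt{n/\D}$ & $\sqrt{n/\D^6}$\\
FitzHugh-Nagumo, time scale parameter & $\sqrt{n/\D}$ & $\sqrt{n/\D^7}$\\
\hline
\end{tabular}
\end{center}
In the first two rows it is enough to blur both coordinates with one kernel, so the number of stored values does not increase. The rates come from the error of linearization. A filter commutes with the linear part of $a_1$. What remains is a quadratic functional of the fluctuations inside a step, and finitely many linear measurements cannot determine it. These fluctuations have size $\D^{1/2}$ for $Y$ and $\D^{3/2}$ for $X$. To our knowledge, both the upper and the lower bounds of the last column are new. The middle column is the expected one, and we prove its lower bound for comparison.

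Several tools are borrowed. Testing a differential equation against smooth functions of time goes back to \cite{Sh}. Averages of past data serve as instruments in \cite{AGPSZ} and \cite{RBD}. Integration by parts on the Wiener space is the method of \cite{Go}, and \cite{FO} apply it to square roots of densities. An unobserved quadratic functional is also the obstruction in the bound of \cite{CC} for numerical schemes. The difficulty specific to our problem is that the Gaussian approximation of the measurements is degenerate, so the lower bound has to rest on their quadratic and cubic terms.

Section \ref{sec:model} states the assumptions, and Section \ref{sec:discrete} studies the data of a single step. The estimator and the lower bounds are given in Section \ref{sec:estimation}. Section \ref{sec:fhn} treats the FitzHugh-Nagumo model, and Section \ref{sec:conclusions} lists what remains open. All proofs are in the Appendix.

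\section{Models and assumptions}\label{sec:model}

We write $z=(x,y)$ and $V_t=a_1(Z_t;\theta)$, and $L$ is the generator of \eqref{eq:system}. We fix an interior point $\theta_0$ of $\Theta$. The constant $C$ may change from line to line. Throughout the paper we assume \eqref{eq:design} and the following:
\begin{itemize}
\item[\textbf{A1}] The functions $f,g,a_2,b$ are smooth. They and all their derivatives have polynomial growth.
\item[\textbf{A2}] The solutions do not explode. For every $p\ge1$ there is $C$ such that $\E_\theta[|Z_t|^p\mid Z_0=z]\le C(1+|z|)^C$ for all $t,z,\theta$. The law of $Z_0$ does not depend on $\theta$ and has all moments.
\item[\textbf{A3}] For $\theta=\theta_0$ there is a unique invariant probability $\nu_0$, and it has all moments.
\item[\textbf{A4}] The matrix $\nu_0(gg^\top)$ is invertible.
\end{itemize}
The model is called \textit{semilinear} if $f$ and each component of $g$ is the sum of a function of $x$ and a constant multiple of $y$. Then $a_1=F(x)+cy$, where $F$ and $c$ depend on $\theta$. A function $h$ is called \textit{nondegenerate} if it has no zero and $1/h$ has polynomial growth.

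A \textit{scheme} is a finite family of compactly supported finite signed measures on $\R$, which does not depend on $n$. The data are the vectors
\[
\int Z_{(i+u)\D}\,\mu(du),
\]
for all $\mu$ in the family and all integers $i$ with $i+\operatorname{supp}\mu\subset[0,n]$. Point observations correspond to the Dirac mass at $0$. Using different filters for the two coordinates amounts to discarding part of the data of a scheme, so our lower bounds cover that case too.

An estimator \textit{attains} the rate $r_n$ if $r_n(\hat\theta_n-\theta_n)$ is tight under $\PP_{\theta_n}$ for every sequence $\theta_n\to\theta_0$ and every initial law allowed by (A2). The rate $r_n$ \textit{cannot be improved} with a given scheme if the following holds for the initial law $\nu_0$. For every unit vector $e$ there is $c_0>0$ such that
\begin{equation}\label{eq:minimax}
\liminf_{n\to\infty}\ \inf_{\hat\theta}\ \max_{\theta\in\{\theta_0,\ \theta_0+c_0e/r_n\}}\PP_\theta\big(r_n|\hat\theta-\theta|\ge c_0/2\big)\ge\frac14 .
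\end{equation}
The estimators in \eqref{eq:minimax} may use $a_2$ and $b$. Those that we construct do not.

\section{Discrete model}\label{sec:discrete}

Local estimates refer to a \textit{window}, that is, an interval of length at most $8\D$ starting at a grid point $t_*$. A star denotes the value at $t_*$, and $\E_*$ is the expectation given $\mathcal F_{t_*}$. We write $\xi=O(\D^a)$ if for every $p$
\[
(\E_*|\xi|^p)^{1/p}\le C_p(1+|Z_*|)^{C_p}\D^a,
\]
uniformly in $\theta$ and in the window. We write $\xi\in\cC(a)$ if $\xi=O(\D^a)$ and $\E_*\xi=O(\D^{a+1})$.

\subsection{Approximation with the spline filter}

Let $K$ be the cubic B-spline, the density of a sum of four independent uniform variables on $[-\frac12,\frac12]$. It is even, is supported by $[-2,2]$ and has variance $\frac13$. The \textit{spline scheme} records only
\[
\bar Z_i=(\bar X_i,\bar Y_i)=\int K(u)Z_{(i+u)\D}\,du,\qquad 2\le i\le n-2 .
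\]
We approximate the unobserved average $\bar V_i=\int K(u)V_{(i+u)\D}\,du$ in two ways. Put $\nabla^2h_i=h_{i+1}-2h_i+h_{i-1}$ and $\nabla^4=\nabla^2\nabla^2$. The first approximation is the numerical derivative
\[
\hat V_i=\frac{8(\bar X_{i+1}-\bar X_{i-1})-(\bar X_{i+2}-\bar X_{i-2})}{12\D}.
\]
Its error is a fourth difference, so it almost cancels in sums with slowly varying weights.

\begin{prop}\label{prop:derivative}
We have $\hat V_i-\bar V_i=\nabla^4\tilde V_i$, where the variables $\tilde V_i$ are bounded in every $L^p$, uniformly in $i$, $n$ and $\theta$.
\end{prop}

The second approximation uses the drift. With $S_i=(\bar X_{i+1}-\bar X_{i-1})/2$, define for a smooth function $h$
\[
A_i[h]=h(\bar Z_i)+\frac12\partial^2_{xx}h(\bar Z_i)\Big(\frac{S_i^2}{3}+c_x(\nabla^2\bar X_i)^2\Big)+\frac{c_y}2\,\partial^2_{yy}h(\bar Z_i)(\nabla^2\bar Y_i)^2 .
\]
The two constants are universal. With $m_{k,j}=\iint K(u)K(u')|j+u-u'|^k\,du\,du'$, they are
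\begin{equation}\label{eq:constants}
c_x=\frac{m_{3,2}-7m_{3,0}}{12(3m_{3,0}-4m_{3,1}+m_{3,2})}\approx0.2128,\qquad
c_y=\frac{m_{1,0}}{2(4m_{1,1}-3m_{1,0}-m_{1,2})}\approx0.8753 .
\end{equation}

\begin{prop}\label{prop:quadrature}
On the window $[(i-4)\D,(i+4)\D]$ the following holds.
\begin{itemize}
\item[(i)] $\bar V_i-A_i[a_1]\in\cC(1)$.
\item[(ii)] In a semilinear model there is a sequence $(\Pi_i)$ such that
\[
\bar V_i-A_i[a_1]-\tfrac16F''(X_*)(\Pi_{i+1}-\Pi_i)\in\cC(3).
\]
For $j=i,i+1$, the variable $\Pi_j$ is a function of the path in the window, $\Pi_j=O(\D^{5/2})$ and $\E_*\Pi_j=O(\D^3)$.
\end{itemize}
\end{prop}

\subsection{Information contained in one step}\label{sec:onestep}

For a lower bound we are free to enlarge the data. We cut the measures of a scheme along the intervals $(j,j+1]$, translate the pieces to $(0,1]$, add the Dirac mass at $1$, and take a basis of their span. We may thus assume that $Z_0$ is observed and that the scheme consists of linearly independent measures $\mu_1,\dots,\mu_N$ on $(0,1]$, where $\mu_1$ is the Dirac mass at $1$. The data of the successive steps then form a Markov chain. Let $Q_\theta(z)$ be the law of the data of one step started at $z$.

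For finite measures put $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We distinguish three cases, in which all the coefficients are taken at $\theta_0$.
\begin{itemize}
\item[\textbf{P}] The data are point observations and $\partial_ya_1$ is nondegenerate. Put $\varrho=\bar\delta=\D^{1/2}$.
\item[\textbf{C}] The scheme is arbitrary and $\partial^2_{yy}a_1$ is nondegenerate. Put $\varrho=\bar\delta=\D$.
\item[\textbf{S}] The scheme is arbitrary, the model is semilinear, $c\neq0$, and $|F''|+|F'''|$ is nondegenerate. Put $\bar\delta=\D^3$ and $\varrho=\D^3\lambda$, where
\begin{equation}\label{eq:lambda}
\lambda^2=F''(x)^2+F'''(x)^2\big(\D^2a_1(z)^2+c^2\sigma^2\D^3\big).
\end{equation}
\end{itemize}

\begin{prop}\label{prop:hellinger}
Let $b\equiv\sigma>0$. In each of the three cases there is $C$ such that, for all small $\D$, all $z$, all unit vectors $e$ and $0\le\delta\le\bar\delta$,
\[
d_H^2\big(Q_{\theta_0}(z),Q_{\theta_0+\delta e}(z)\big)\le C(1+|z|)^C\Big(\delta^2\,\frac{(e^\top g(z))^2+\D}{\varrho^2}+\D^3\Big).
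\]
\end{prop}

The constant depends on the scheme, but in cases (C) and (S) the scale $\varrho$ does not. It matches the orders $\D$ and $\D^3$ in Proposition \ref{prop:quadrature}.

\section{Parameter estimation}\label{sec:estimation}

\subsection{Spline estimator}

We equate the two approximations of $\bar V_i$ after summing them against weights that vary slowly and depend only on the past. Put $\ell=\lceil n^{1/8}\D^{-3/4}\rceil$. Let $q_k$, $k\in\mathbb Z$, be the coefficient of $t^k$ in $\ell^{-4}(1+t+\dots+t^{\ell-1})^4$. Define
\[
w_i=\sum_{j=2}^{n-4\ell-6}q_{i-j-6}\,g(\bar Z_j),
\]
which vanishes unless $8\le i\le n-4$, and
\begin{equation}\label{eq:estimator}
\hat\theta_n=\Big(\sum_iw_iA_i[g]^\top\Big)^{-1}\sum_iw_i\big(\hat V_i-A_i[f]\big).
\end{equation}
Here and below an estimator is set to an arbitrary value when its denominator is not invertible.

\begin{theorem}\label{thm:upper}
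Under (A1)--(A4) and \eqref{eq:design}, the estimator \eqref{eq:estimator} attains the rate $\sqrt{n/\D^2}$. If the model is semilinear, it attains the rate $\sqrt{n/\D^6}$.
\end{theorem}

The noise may be multiplicative in this theorem, and the same formula gives both rates.

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Assume (A1)--(A4), \eqref{eq:design} and $b\equiv\sigma>0$. With the coefficients taken at $\theta_0$, the following holds.
\begin{itemize}
\item[(i)] If $\partial_ya_1$ is nondegenerate, the rate $\sqrt{n/\D}$ cannot be improved with point observations.
\item[(ii)] If $\partial^2_{yy}a_1$ is nondegenerate, the rate $\sqrt{n/\D^2}$ cannot be improved with any scheme.
\item[(iii)] If the model is semilinear, $c\ne0$ and $F''$ is nondegenerate, the rate $\sqrt{n/\D^6}$ cannot be improved with any scheme.
\end{itemize}
\end{theorem}

In cases (ii) and (iii) the spline scheme is therefore rate optimal among all schemes. For examples, take $a_2=-y$ and, respectively,
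\[
a_1=\theta-x+2y+\sqrt{1+y^2},\qquad a_1=\theta-2x+\sqrt{1+x^2}+y .
\]
Both models satisfy (i) as well, and both belong to the class of \cite{M}. Some curvature is necessary in (ii) and (iii). If $f$ and $g$ are affine, then $X_\D-X_0=\D\,a_1\big(\int_0^1Z_{u\D}du;\theta\big)$, so point values and averages together give equations for $\theta$ with no error.

\section{The FitzHugh-Nagumo model}\label{sec:fhn}

\subsection{The model}

The neuronal model studied in \cite{M} is
\begin{equation}\label{eq:fhn}
\begin{cases}
dX_t=\frac1\varepsilon(X_t-X_t^3-Y_t-s)\,dt\\
dY_t=(\gamma X_t-Y_t+\beta)\,dt+\sigma\,dW_t,
\end{cases}
\end{equation}
with $\varepsilon,\gamma,\sigma>0$ and a known stimulus $s$. It is semilinear, with $f=0$, $g=x-x^3-y-s$ and $\theta=1/\varepsilon\in\Theta\subset(0,\infty)$. The moment bound in (A2) follows from $L|z|^{2p}\le C_p-|z|^{2p}/2$. Ergodicity is proved in \cite{LS}. By H\"ormander's theorem $\nu_0$ has a smooth density, which gives (A4).

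Theorem \ref{thm:upper} yields the rate $\sqrt{n/\D^6}$. Theorem \ref{thm:lower}(iii) does not apply, because $F''(0)=0$. On a step next to a zero of $X$, the quadratic error drops from $\D^3$ to $\D^4$. There are only about $T$ such steps, but they give a better rate than $\sqrt{n/\D^6}$.

\subsection{Estimation at the sign changes}

Let $P_0,P_1,P_2$ be the first orthonormal Legendre polynomials on $[0,1]$. We use the scheme formed by the Dirac mass at $0$ and the three measures $P_k(u)\,du$. Put $p_{k,i}=\int_0^1P_k(u)X_{(i+u)\D}\,du$ and
\[
G_i=p_{0,i}-\int_0^1\Big(\sum_{k=0}^2p_{k,i}P_k(u)\Big)^3du-\frac35\,p_{0,i}\,p_{2,i}^2-\int_0^1Y_{(i+u)\D}\,du-s .
\]
With $g_i=g(Z_{i\D})$ and $d_i=\one\{X_{i\D}>0\}-\one\{X_{(i-1)\D}>0\}$, define
\begin{equation}\label{eq:crossing}
\tilde\theta_n=\frac{\sum_{i=1}^{n-1}d_ig_i^4\,(X_{(i+1)\D}-X_{i\D})}{\D\sum_{i=1}^{n-1}d_ig_i^4\,G_i}.
\end{equation}

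\begin{theorem}\label{thm:fhn}
In the model \eqref{eq:fhn} with known $s$, and under \eqref{eq:design}, the estimator \eqref{eq:crossing} attains the rate $\sqrt{n/\D^7}$. This rate cannot be improved with any scheme, even if $\gamma$, $\beta$ and $\sigma$ are known.
\end{theorem}

\section{Conclusions}\label{sec:conclusions}

In the models of Theorems \ref{thm:lower} and \ref{thm:fhn}, the rate $\sqrt{n/\D}$ is a limit of point sampling. Filtering before sampling raises it by a power of $\D$, and the largest possible power is fixed by the curvature of the smooth drift.

We have determined rates only, not limit laws or optimal constants. The lower bounds need additive noise and a scheme that stays fixed on the scale of the step. They do not cover drifts $F(x)+c(x)y$ with non-constant $c$, which occur in conductance-based models, except for point observations. We do not know whether a single kernel attains the rate of Theorem \ref{thm:fhn}. Finally, the measurements are assumed exact. For real recordings it remains to find how much of the gain survives measurement error.

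\section{Appendix}

\subsection{Properties of the spline scheme}

\begin{lemma}\label{lem:moments}
Let $h$ be as in (A1) and $\varsigma=(b\,\partial_yh)(Z_*)$. For bounded deterministic functions $k_j$, let $I_j=\int k_j((t-t_*)/\D)\,dh(Z_t)$, the integral being over a window. Then
\[
I_1=O(\D^{1/2}),\quad \E_*I_1=O(\D),\quad \E_*I_1I_2=\D\varsigma^2\!\int k_1k_2+O(\D^2),\quad \E_*I_1I_2I_3=O(\D^2).
\]
\end{lemma}

\begin{proof}
By It\^o's formula, (A2) and the Burkholder inequality, the martingale part of $I_j$ is $\varsigma\int k_j\,dW+O(\D)$, and its drift part is $\D\,Lh(Z_*)\int k_j+O(\D^{3/2})$. This gives the first two claims. It also gives the last one, since odd Gaussian moments vanish. For the third, apply the It\^o isometry and $\E_*(b\,\partial_yh)^2(Z_t)=\varsigma^2+O(\D)$. The product of a martingale part and a drift part has conditional mean $O(\D^2)$, because the leading term of the drift part is $\mathcal F_{t_*}$-measurable.
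\end{proof}

We measure time in units of $\D$. For a quadratic form $q(x)=\iint x(u)x(u')\,m(du,du')$ put
\[
\cE_1q=-\frac12\iint|u-u'|\,dm,\qquad \cE_3q=\frac1{12}\iint|u-u'|^3\,dm .
\]
Both maps are linear and invariant under time shifts. Say that $q$ has \textit{type 1} if it is a sum or an integral of products of two linear forms that annihilate constants. Say that it has \textit{type 3} if these forms annihilate affine functions. The covariances of Brownian motion and of its integral differ from the two kernels above by terms that are, respectively, constant or affine in one variable. Hence $\cE_1q$ is the mean of a form of type 1 at Brownian motion, and $\cE_3q$ is the mean of a form of type 3 at integrated Brownian motion.

A linear form in $Y$ that annihilates constants is an integral $I_j$ with $h=y$. A linear form in $X$ that annihilates affine functions equals $\D I_j$ with $h=a_1$. Lemma \ref{lem:moments} therefore gives
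\begin{equation}\label{eq:centred}
\begin{aligned}
&q(Y)\in\cC(1)\quad\text{if $q$ has type 1 and }\cE_1q=0,\\
&q(X)\in\cC(3)\quad\text{if $q$ has type 3 and }\cE_3q=0 .
\end{aligned}
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:derivative}]
Let $h(u)=\int K(u')X_{(u+u')\D}\,du'$, so that $h(i)=\bar X_i$ and $h'(i)=\D\bar V_i$. Since $K$ is a convolution of four uniform densities, $h^{(5)}$ is $\D$ times the fourth central difference of $u\mapsto V_{u\D}$. The difference formula defining $\hat V_i$ is exact for polynomials of degree four. By Peano's theorem there is a bounded kernel $K_5$ such that $\D\hat V_i-h'(i)=\int_{-2}^2K_5(u)h^{(5)}(i+u)\,du$. The claim holds with $\tilde V_i=\int_{-2}^2K_5(u)V_{(i+u)\D}\,du$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quadrature}]
Put $(d_x(u),d_y(u))=Z_{(i+u)\D}-\bar Z_i$. Then $d_x=\D V_*u+O(\D^{3/2})$ and $d_y=O(\D^{1/2})$. We expand $a_1$ around $\bar Z_i$. The linear terms vanish, because $\int Kd_x=\int Kd_y=0$.

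(i) Let $q(Y)=\int Kd_y^2-c_y(\nabla^2\bar Y_i)^2$. With the derivatives taken at $Z_*$,
\begin{multline*}
\bar V_i-A_i[a_1]=\tfrac12\big(\partial^2_{yy}a_1+(\bar Y_i-Y_*)\partial^3_{yyy}a_1\big)q(Y)\\
+\D V_*\,\partial^2_{xy}a_1\int uKd_y+\tfrac16\,\partial^3_{yyy}a_1\int Kd_y^3+O(\D^2).
\end{multline*}
The form $q$ has type 1, and $\cE_1q=\frac12m_{1,0}-c_y(4m_{1,1}-3m_{1,0}-m_{1,2})=0$ by \eqref{eq:constants}. So $q(Y)\in\cC(1)$. The other explicit terms are $O(\D^{3/2})$, with conditional mean $O(\D^2)$ by Lemma \ref{lem:moments}.

(ii) In a semilinear model the expansion reads
\begin{equation}\label{eq:semilinear}
\bar V_i-A_i[a_1]=\frac{F''(\bar X_i)}2\Big(\int Kd_x^2-\frac{S_i^2}3-c_x(\nabla^2\bar X_i)^2\Big)+\frac{F'''(X_*)}6\int Kd_x^3+O(\D^4).
\end{equation}
Put $\tilde S_i=3\int uK(u)X_{(i+u)\D}\,du$ and $\rho(u)=d_x(u)-\tilde S_iu$. The form $\rho(u)$ annihilates affine functions. Both $S_i$ and $\tilde S_i$ equal $\D V_*+O(\D^{3/2})$. As $K$ is even,
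\[
\int Kd_x^3=3\D^2V_*^2\int u^2K\rho+O(\D^4)\in\cC(3).
\]
Moreover,
\[
\int Kd_x^2-\frac{S_i^2}3=\int K\rho^2+\frac13(\tilde S_i-S_i)(\tilde S_i+S_i).
\]

The form $\tilde S_i-S_i$ has the kernel $k(u)=3uK(u)-\frac12(K(u-1)-K(u+1))$, which annihilates $1$, $u$ and $u^2$. The spline identities $\sum_jK(u+j)=1$ and $\sum_j(u+j)K(u+j)=0$ \citep{Sc} give $\sum_jk(u+j)=0$. Hence $H(u)=\sum_{j\ge1}k(u+j)$ is supported by $[-3,2]$, satisfies $k(u)=H(u-1)-H(u)$, and annihilates affine functions. Define
\[
\Lambda_i=\int H(u)X_{(i+u)\D}\,du,\qquad \Pi_i=\Lambda_i(\tilde S_i+S_i).
\]
Then $\tilde S_i-S_i=\Lambda_{i+1}-\Lambda_i$. For $j=i,i+1$ we have $\Pi_j=2\D V_*\Lambda_j+O(\D^3)$, and Lemma \ref{lem:moments} gives the stated bounds on $\Pi_j$.

The bracket in \eqref{eq:semilinear} equals $\frac13(\Pi_{i+1}-\Pi_i)+q(X)$, where
\[
q(X)=\int K\rho^2-\tfrac13\Lambda_{i+1}(\tilde S_{i+1}+S_{i+1}-\tilde S_i-S_i)-c_x(\nabla^2\bar X_i)^2
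\]
has type 3. By shift invariance $\cE_3(\Pi_{i+1}-\Pi_i)=0$. We can therefore compute $\cE_3q$ from the bracket:
\[
\cE_3q=-\frac{m_{3,0}}{12}+\frac{m_{3,2}-m_{3,0}}{72}-c_x\,\frac{3m_{3,0}-4m_{3,1}+m_{3,2}}6=0 .
\]
So $q(X)\in\cC(3)$. Finally, $F''(\bar X_i)-F''(X_*)=4\D V_*F'''(X_*)+O(\D^{3/2})$. The bracket is $O(\D^{5/2})$ with conditional mean $O(\D^3)$, so its product with this difference belongs to $\cC(3)$.
\end{proof}

\subsection{Auxiliary results}

We use Echeverr\'ia's theorem \citep[Theorem 4.9.17]{EK}: a probability $\nu$ with $\nu(L\varphi)=0$ for all $\varphi\in C_c^\infty(\R^2)$ is invariant for \eqref{eq:system}. The generator at $\theta_0$ is denoted by $L_0$.

\begin{lemma}\label{lem:lln}
Let $\theta_n\to\theta_0$, and let $h$ be a measurable function of polynomial growth which is continuous $\nu_0$-almost everywhere. Then $n^{-1}\sum_{i<n}h(Z_{i\D})\to\nu_0(h)$ in $\PP_{\theta_n}$-probability.
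\end{lemma}

\begin{proof}
By (A2), the empirical measures $\nu_n$ of the points $Z_{i\D}$ form a tight sequence of random probabilities. For $\varphi\in C_c^\infty$, It\^o's formula gives $\E|\nu_n(L_0\varphi)|\le C(T^{-1/2}+\D^{1/2}+|\theta_n-\theta_0|)$. Taking a countable dense set of functions $\varphi$, we see that any limit in law of $\nu_n$ is almost surely invariant for $L_0$. By (A3) it equals $\nu_0$. The moment bounds extend the convergence to $h$.
\end{proof}

The next lemma is a finite-dimensional form of the integration by parts mentioned in the Introduction.

\begin{lemma}\label{lem:transport}
Let $\mathcal O\subset\R^M$ be open. Let $\rho_t(\xi)\ge0$, $\Phi_t(\xi)\in\R^N$ and $U_t(\xi)\in\R^M$ be $C^1$ on $[0,\delta]\times\mathcal O$, and let the functions $\rho_t$ have a common compact support. Assume that $(\partial_\xi\Phi_t)U_t=\partial_t\Phi_t$. If $Q_t$ is the image of $\rho_t^2\,d\xi$ under $\Phi_t$, then
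\[
d_H^2(Q_0,Q_\delta)\le\delta\int_0^\delta\!\!\int\Xi_t^2\,d\xi\,dt,\qquad \Xi_t=\partial_t\rho_t-U_t\cdot\partial_\xi\rho_t-\tfrac12\rho_t\operatorname{div}U_t .
\]
\end{lemma}

\begin{proof}
We may assume that the support is not empty. Let $\varphi$ be a centred Gaussian density on $\R^N$ and $q_t(o)=\int\varphi(o-\Phi_t)\rho_t^2\,d\xi$. We have $\partial_t[\varphi(o-\Phi_t)]=U_t\cdot\partial_\xi[\varphi(o-\Phi_t)]$, so integration by parts gives $\partial_tq_t=2\int\varphi(o-\Phi_t)\rho_t\Xi_t\,d\xi$. By the Cauchy-Schwarz inequality, $\int(\partial_t\sqrt{q_t})^2do\le\int\Xi_t^2\,d\xi$. This proves the bound for $q_0$ and $q_\delta$. Now let the variance of $\varphi$ tend to zero, and use the lower semicontinuity of $d_H$ under weak convergence.
\end{proof}

The last lemma is the reason why the lower bounds hold for every scheme. It shows that finitely many linear constraints cannot make the nonlinear terms degenerate. For $\alpha\in\R^3$ put
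\[
\omega_\alpha(u,w)=(\alpha_1+\alpha_2u)w+\tfrac12\alpha_3w^2 .
\]

\begin{lemma}\label{lem:nondegenerate}
Let $\phi:(0,1)\to\R^N$ have bounded variation and components that are linearly independent in $L^2$. Let $\mathcal V$ be a subspace of finite codimension of $C_c^\infty(0,1)$, equipped with any norm. There are a constant $C$ and functions $\zeta_1,\dots,\zeta_M\in\mathcal V$, of norm one and with disjoint supports, with the following property. Let $|\alpha|=1$, $w\in C[0,1]$, and let $\xi$ be standard normal in $\R^M$. Then the $N\times M$ matrix $J$ with columns
\[
J_j=\int_0^1\phi(u)\,\omega_\alpha\big(u,w(u)+\xi_j\zeta_j(u)\big)\,\zeta_j(u)\,du
\]
satisfies $\E\det(JJ^\top)^{-12}\le C(1+\|w\|_\infty)^C$.
\end{lemma}

\begin{proof}
The values of $\phi$ on any set of full measure span $\R^N$. So we can choose $52N+1$ groups of $N$ continuity points $u_j$ of $\phi$, all distinct, such that the vectors $\phi(u_j)$ of each group form a basis. Surround the points by small disjoint intervals.

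Let $d\ge1$ bound the codimension of $\mathcal V$. In the interval around $u_j$, take $100d$ translates of one nonnegative bump, with disjoint supports. The coefficient vectors of their combinations lying in $\mathcal V$ form a subspace of $\R^{100d}$. The orthogonal projector on its complement has trace at most $d$. Hence some coordinate vector is within distance $1/10$ of the subspace. Its projection has one coefficient at least $0.9$, and the absolute cubes of the others sum to at most $10^{-3}$. After normalization we obtain $\zeta_j\in\mathcal V$ with $\int\zeta_j^3\ge\frac12\int|\zeta_j|^3$. Consequently, as the intervals shrink,
\begin{equation}\label{eq:shrink}
\frac{\int\phi\,\zeta_j^3}{\int\zeta_j^3}\to\phi(u_j),\qquad
\frac{\int\phi\,(\alpha_1+\alpha_2u)\zeta_j^2}{\int\zeta_j^2}\to(\alpha_1+\alpha_2u_j)\phi(u_j),
\end{equation}
uniformly in $\alpha$. If $\alpha_1^2+\alpha_2^2\ge\frac12$, then $|\alpha_1+\alpha_2u_j|$ is bounded below for all $j$ except at most one, by a constant depending only on the points. We can thus fix the intervals so small that two things hold. The first vectors in \eqref{eq:shrink} form a basis in every group. When $\alpha_1^2+\alpha_2^2\ge\frac12$, the determinant of the second vectors is bounded away from zero in all groups but one.

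The minor of $J$ formed by one group is a polynomial of degree at most $2N$ in the variables $\xi_j$ of that group. Column $j$ depends only on $\xi_j$. The coefficients of $\prod\xi_j^2$ and of $\prod\xi_j$ are therefore
\[
(\alpha_3/2)^N\det\Big(\int\phi\,\zeta_j^3\Big)\qquad\text{and}\qquad\det\Big(\int\phi\,(\alpha_1+\alpha_2u+\alpha_3w)\zeta_j^2\Big).
\]
If $|\alpha_3|(1+\|w\|_\infty)$ is below a small constant, the second is bounded away from zero in all groups but one. Otherwise the first has modulus at least $C^{-1}(1+\|w\|_\infty)^{-N}$. By equivalence of norms, in both cases $52N$ of the minors have $L^2$ norm at least $C^{-1}(1+\|w\|_\infty)^{-N}$.

A polynomial $p$ of degree at most $k$ in a Gaussian vector satisfies $\PP(|p|\le r\|p\|_2)\le Ckr^{1/k}$ \citep{CW}. The minors are independent, and $\det(JJ^\top)$ dominates their squares by the Cauchy-Binet formula. Hence
\[
\PP\big(\det(JJ^\top)\le r\big)\le\big(C(1+\|w\|_\infty)^{1/2}r^{1/(4N)}\big)^{52N}\le C(1+\|w\|_\infty)^Cr^{13},
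\]
which gives the lemma.
\end{proof}

\subsection{Convergence of the spline estimator}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work under $\PP_{\theta_n}$. The choice of $\ell$ and \eqref{eq:design} give, for large $n$,
\begin{equation}\label{eq:ell}
\ell^{-4}\le\D^3/\sqrt n,\qquad \ell^{-1}\le\D^{1/2},\qquad \ell\D\to0,\qquad \D\le n^{-1/2}.
\end{equation}
The weight $w_i$ is $\mathcal F_{(i-4)\D}$-measurable. Since $\sum|q_k-q_{k-1}|\le2/\ell$ and $\sum|\nabla^4q_k|\le16/\ell^4$, for every $p$
\[
\|w_i\|_p\le C,\qquad\|w_i-w_{i-1}\|_p\le C\ell^{-1},\qquad\|\nabla^4w_i\|_p\le C\ell^{-4}.
\]
As $A_i$ is linear,
\[
\hat\theta_n-\theta_n=\Big(\frac1n\sum_iw_iA_i[g]^\top\Big)^{-1}\Big(\frac1n\sum_iw_i(\hat V_i-\bar V_i)+\frac1n\sum_iw_i(\bar V_i-A_i[a_1])\Big).
\]
Except for at most $C\ell=o(n)$ indices, $w_i$ and $A_i[g]$ are within $C\sqrt{\ell\D}$ of $g(Z_{i\D})$ in $L^2$. By Lemma \ref{lem:lln} the matrix converges to $\nu_0(gg^\top)$, which is invertible.

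By Proposition \ref{prop:derivative} and summation by parts, the first sum equals $n^{-1}\sum\tilde V_i\nabla^4w_i$. Its $L^2$ norm is at most $C\ell^{-4}\le C\D^3/\sqrt n$.

For the second sum, let $u_i$ be $\mathcal F_{(i-4)\D}$-measurable and $\xi_i$ be $\mathcal F_{(i+4)\D}$-measurable. The variables $u_i(\xi_i-\E_*\xi_i)$ are martingale differences along each residue class modulo $8$. Hence
\begin{equation}\label{eq:sum}
\Big\|\frac1n\sum_iu_i\xi_i\Big\|_2\le C\max_i\|u_i\|_4\,\max_i\Big(\frac{\|\xi_i\|_4}{\sqrt n}+\|\E_*\xi_i\|_4\Big).
\end{equation}
For $u_i=w_i$ and $\xi_i\in\cC(a)$ this is at most $C\D^a/\sqrt n$. Proposition \ref{prop:quadrature}(i) now gives the first rate.

In the semilinear case, Proposition \ref{prop:quadrature}(ii) leaves only one term to bound. With $u_i=w_iF''(X_{(i-4)\D})$ it is a multiple of
\[
\frac1n\sum_iu_i(\Pi_{i+1}-\Pi_i)=-\frac1n\sum_i(u_i-u_{i-1})\Pi_i .
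\]
We have $\|u_i-u_{i-1}\|_4\le C/\ell$. By \eqref{eq:sum} the norm is at most $C\ell^{-1}(\D^{5/2}/\sqrt n+\D^3)$. This is at most $C\D^3/\sqrt n$ by \eqref{eq:ell}, since $\D^3/\ell\le\ell^{-4}$.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Proposition \ref{prop:hellinger}]
\textbf{Reduction to finite dimension.}
Put $\phi(u)=(\mu_k([u,1]))_{k\le N}$. Its components are left-continuous and of bounded variation. They are linearly independent in $L^2$, because the $\mu_k$ are linearly independent. Let $\theta=\theta_0+te$ with $0\le t\le\delta$. By Fubini's theorem, the measurements of $X$ form the vector $x\phi(0+)+\D\Phi$, where
\[
\Phi=\int_0^1\phi(u)\,a_1(Z_{u\D};\theta)\,du .
\]
Write $Y_{u\D}=y+\sigma\sqrt\D\,B_u$. The first equation of \eqref{eq:system} makes $X$ a function of $B$ and $t$. Let $P_t$ be the law of $B$, and let $\mathbb W$ be the Wiener measure.

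We will choose $\eta_1,\dots,\eta_M\in C_c^\infty(0,1)$, independent of $z$ and $\D$, with disjoint supports, $\int(\eta_j')^2=1$ and $\int\eta_j\,d\mu_k=0$ for all $k$. Set
\[
\xi_j=-\int_0^1\eta_j''B\,du,\qquad B^\circ=B-\sum_j\xi_j\eta_j .
\]
Under $\mathbb W$, the vector $\xi$ is standard normal and independent of $B^\circ$. The measurements of $Y$ depend on $B^\circ$ only. So the data are a function of $(B^\circ,\Phi)$, and this function does not depend on $t$. For fixed $B^\circ$ we regard $\Phi$ as a function of $(t,\xi)$.

In this proof $R$ denotes a quantity $C(1+|z|+\|B^\circ\|_\infty+|\xi|)^C$, and $O(\cdot)$ is a deterministic bound. We work in the region
\begin{equation}\label{eq:region}
|z|\le\D^{-\kappa},\qquad\|B^\circ\|_\infty\le\D^{-\kappa},\qquad|\xi|<3\D^{-\kappa}.
\end{equation}
The constants in $R$ do not depend on $\kappa$. We choose $\kappa>0$ last, so that the finitely many quantities $R$ below are at most $\D^{-1/8}$ in this region for small $\D$. For $|z|>\D^{-\kappa}$ the proposition is trivial once $C\ge2+3/\kappa$.

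In the region \eqref{eq:region} the path stays in the unit ball around $z$, and $X-x=O(\D R)$. Differentiating the equation for $X$ shows that $\partial_tX=O(\D R)$, and that $\partial_\xi X$, $\partial_\xi^2X$ and $\partial_\xi\partial_tX$ are $O(\D^{3/2}R)$. Therefore
\begin{equation}\label{eq:dt}
|\partial_t\Phi|+|\partial_\xi\partial_t\Phi|\le R\big(|e^\top g(z)|+\sqrt\D\big).
\end{equation}
By Girsanov's theorem, localized to the ball, $P_t$ has a density $\mathcal G_t$ with respect to $\mathbb W$ on this region. With $\mathcal A(x,y)=\int_0^ya_2(x,y')\,dy'$, It\^o's formula gives
\[
\sigma^2\log\mathcal G_t=\mathcal A(Z_\D)-\mathcal A(z)-\D\int_0^1\Big(a_1\partial_x\mathcal A+\frac{\sigma^2}2\partial_ya_2+\frac12a_2^2\Big)(Z_{u\D})\,du .
\]
Thus $\log\mathcal G_t$ is smooth in $(t,\xi)$, and it is $O(\sqrt\D R)$ together with its first derivatives. In particular $\mathcal G_t\le2$.

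\smallskip
\textbf{The leading term.}
We show that in each case the $\eta_j$ can be chosen so that
\begin{equation}\label{eq:leading}
\partial_\xi\Phi=\varrho'\big(J+O(\sqrt\D R)\big),\qquad\partial^2_\xi\Phi=O(|\varrho'|R).
\end{equation}
Here the number $\varrho'$ depends only on $z$ and $\D$, and $|\varrho'|\ge\varrho/R$. The matrix $J$ does not depend on $t$. It is either a nonzero constant or the matrix of Lemma \ref{lem:nondegenerate}, with $w$ a function of $B^\circ$ and $\|w\|_\infty\le\|B^\circ\|_\infty$. In the first two cases we start from
\[
\partial_{\xi_j}\Phi=\sigma\sqrt\D\,\partial_ya_1(z;\theta)\int\phi\,\eta_j+\sigma^2\D\,\partial^2_{yy}a_1(z;\theta)\int\phi B\eta_j+O(\D^{3/2}R),\qquad\partial_\xi^2\Phi=O(\D R).
\]

\textit{Case (P).} Here $N=1$ and $\phi=1$. Take $M=1$ and any $\eta_1$ with $J=\int\eta_1\ne0$. Since $t\le\sqrt\D$, \eqref{eq:leading} holds with $\varrho'=\sigma\sqrt\D\,\partial_ya_1(z;\theta_0)$.

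\textit{Case (C).} Apply Lemma \ref{lem:nondegenerate} to the space of $\zeta$ with $\int\phi\,\zeta=0$ and $\int\zeta\,d\mu_k=0$ for all $k$, with the norm $\|\zeta'\|_2$. Take $\eta_j=\zeta_j$. Then \eqref{eq:leading} holds with $\varrho'=\sigma^2\D\,\partial^2_{yy}a_1(z;\theta_0)$, $\alpha=(1,0,0)$ and $w=B^\circ$.

\textit{Case (S).} For a function $k$ on $[0,1]$ define $\mathcal I_k\zeta(u)=\int_0^uk\zeta$. Let $\mathcal V$ be the space of $\zeta$ such that $\zeta'$ is annihilated by all the measures of the scheme, $\int\phi\,\zeta'=0$, and
\begin{equation}\label{eq:constraints}
\int\phi\,k_0\,\mathcal I_{k_0}^r\zeta=0\qquad\text{for $0\le r\le3$ and all polynomials $k_0$ of degree at most 3}.
\end{equation}
These linear forms span a finite-dimensional space. Apply Lemma \ref{lem:nondegenerate} with the norm $\|\zeta''\|_2$, and take $\eta_j=\zeta_j'$.

For the moment take all the coefficients at $\theta$. Put $\tau=c\sigma\D^{3/2}$, $v=a_1(z)$ and $k(u)=F'(X_{u\D})$. Then $\partial_{\xi_j}X_{u\D}=\tau\psi_j(u)$, where $\psi_j'=\D k\psi_j+\zeta_j'$ and $\psi_j(0)=0$. Since $\D\,a_1(Z_{u\D})$ is the derivative of $u\mapsto X_{u\D}$ and $\int\phi\,\zeta_j'=0$,
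\begin{equation}\label{eq:series}
\partial_{\xi_j}\Phi=\tau\int\phi\,k\psi_j=\tau\sum_{r\ge0}\D^r\int\phi\,k\,\mathcal I_k^r\zeta_j .
\end{equation}
Let $I(u)=\int_0^uB$. We have
\[
X_{u\D}-x=\D vu+\tau I(u)+O(\D^2R).
\]
By \eqref{eq:lambda}, the relation $\lambda\alpha=(F''(x),\D vF'''(x),\tau F'''(x))$ defines a unit vector $\alpha$. The nondegeneracy assumption and $t\le\D^3$ give $\lambda\ge\D^{3/2}/R$.

Expand $F'$ to third order around $x$. In the terms of orders one and two, the remainder $O(\D^2R)$ of $X_{u\D}-x$ contributes at most
\[
\big(|F''(x)|+|F'''(x)|(\D|v|+|\tau|)\big)\D^2R\le\lambda\D^2R .
\]
The term of order three and the Taylor remainder add up to $\frac16F''''(x)(\D vu)^3+O(\D^{7/2}R)$, and $\D^{7/2}\le\lambda\D^2R$. Consequently
\[
k(u)=k_0(u)+\tau\lambda\,\omega_\alpha(u,I(u))+O(\lambda\D^2R),\qquad k_0(u)=\sum_{m=0}^3\frac{F^{(m+1)}(x)}{m!}(\D vu)^m .
\]
With $k_0$ in place of $k$, the series in \eqref{eq:series} is $O(\D^4R)$ by \eqref{eq:constraints}. Passing from $k_0$ to $k$ adds $\int\phi\,(k-k_0)\zeta_j+O(\D R\|k-k_0\|_\infty)$. Thus
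\[
\partial_{\xi_j}\Phi=\tau^2\lambda\Big(\int\phi\,\omega_\alpha(u,I(u))\,\zeta_j+O(\sqrt\D R)\Big).
\]
On the support of $\zeta_j$ we have $I=w+\xi_j\zeta_j$, where $w(u)=\int_0^uB^\circ$. The integral is therefore $J_j$.

Next, $|F''(X_{u\D})|\le\lambda R$ by the same expansion of $X$. So $\partial_\xi k=O(|\tau|\lambda R)$, and differentiating \eqref{eq:series} gives $\partial^2_\xi\Phi=O(\tau^2\lambda R)$. Finally, replacing $\theta$ by $\theta_0$ changes the vector $\tau^2\lambda\alpha$ by $O(\D^6R)$, which is $O(\tau^2\lambda\sqrt\D R)$. This proves \eqref{eq:leading}, with $\varrho'=\tau^2\lambda$ and $\alpha$ taken at $\theta_0$.

\smallskip
\textbf{Truncation.}
Put $D=\det(JJ^\top)$. By Lemma \ref{lem:nondegenerate}, $\E_{\mathbb W}D^{-12}\le C$ uniformly in $z$ and $\D$. Let $\chi_0$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define
\[
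\chi=\chi_0(\D^\kappa|\xi|)\,\big(1-\chi_0(\D^{-1/4}D)\big)\,\one\{\|B^\circ\|_\infty\le\D^{-\kappa}\}.
\]
Under $P_t$, until $Z$ leaves the unit ball around $z$, the process $B$ is a Brownian motion with a drift bounded by one. The path cannot leave the ball while $|B|\le\D^{-\kappa}$, and $|\xi|+\|B^\circ\|_\infty\le C\|B\|_\infty$. By the Gaussian tail bound, $P_t(|\xi|+\|B^\circ\|_\infty>\D^{-\kappa})\le C\D^3$. Inside the region \eqref{eq:region}, the event $\{D\le2\D^{1/4}\}$ has $P_t$-probability at most $2\mathbb W(D\le2\D^{1/4})\le C\D^3$. Hence
\begin{equation}\label{eq:truncation}
d_H^2(P_t,\chi^2P_t)\le P_t(\chi\neq1)\le C\D^3 .
\end{equation}

\smallskip
\textbf{Conclusion.}
Fix $B^\circ$ and put $\tilde J=\partial_\xi\Phi/\varrho'$. On the support of $\chi$ we have $D\ge\D^{1/4}$, while $|\det(\tilde J\tilde J^\top)-D|\le\D^{3/8}$ by \eqref{eq:leading}. So $\det(\tilde J\tilde J^\top)\ge D/2$ near this support. There the field
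\[
U_t=\tilde J^\top(\tilde J\tilde J^\top)^{-1}\partial_t\Phi/\varrho'
\]
is smooth and satisfies $(\partial_\xi\Phi)U_t=\partial_t\Phi$. Let $m=(|e^\top g(z)|+\sqrt\D)/\varrho$. By \eqref{eq:dt}, \eqref{eq:leading}, Cramer's rule and $D\le R$,
\[
|U_t|\le RD^{-1}m,\qquad|\operatorname{div}U_t|\le RD^{-2}m,\qquad|\partial_\xi\chi|\le RD^{-1}.
\]
Also $|\partial_t\log\mathcal G_t|\le\sqrt\D R\le Rm$, because $\varrho\le R$. Apply Lemma \ref{lem:transport} with $\rho_t=\chi\sqrt{\mathcal G_t\varphi_M}$, where $\varphi_M$ is the standard normal density on $\R^M$. The bounds above give $|\Xi_t|\le RD^{-2}m\sqrt{\varphi_M}$.

We now integrate over $B^\circ$. The squared Hellinger distance between the images of $\chi^2P_0$ and $\chi^2P_\delta$ under $(B^\circ,\Phi)$ is at most
\[
\delta^2m^2\,\E_{\mathbb W}[R^2D^{-4}]\le C(1+|z|)^C\delta^2m^2 .
\]
Taking images does not increase $d_H$. The proposition follows from \eqref{eq:truncation} and the triangle inequality.
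\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $P,P'$ be the laws of two Markov chains with the same initial law and with kernels $Q,Q'$. Then $\|P-P'\|_{TV}^2\le C\,\E_P\sum_id_H^2(Q,Q')$, where the kernels are evaluated at the successive states and $C$ is universal \citep[Chapter V, Section 4]{JS}. Under $\theta_0$ and the initial law $\nu_0$, every $Z_{i\D}$ has the law $\nu_0$. By Proposition \ref{prop:hellinger}, the squared total variation distance between the laws of the data under $\theta_0$ and $\theta_0+\delta e$ is at most
\begin{equation}\label{eq:tv}
Cn\delta^2\int(1+|z|)^C\,\frac{(e^\top g)^2+\D}{\varrho^2}\,d\nu_0+Cn\D^3 .
\end{equation}
Parts (i), (ii) and (iii) correspond to the cases (P), (C) and (S), and in the last one $\lambda\ge|F''|$. In each case \eqref{eq:tv} is at most $C\delta^2r_n^2+o(1)$, where $r_n$ is the stated rate. Take $\delta=c_0/r_n$, which is at most $\bar\delta$ for large $n$. For small $c_0$ the distance is eventually at most $\frac12$. The events $\{r_n|\hat\theta-\theta|<c_0/2\}$ for the two values of $\theta$ are disjoint. So the two error probabilities add up to at least $\frac12$, which gives \eqref{eq:minimax}.
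\end{proof}

\subsection{The optimal rate in the FitzHugh-Nagumo model}

\begin{lemma}\label{lem:density}
In the model \eqref{eq:fhn}:
\begin{itemize}
\item[(i)] $\int(1+|z|)^p\,\one\{|x|\le r\}\,d\nu_0\le C_pr$ for all $p$ and $0<r\le1$;
\item[(ii)] $-\nu_0(\one\{x>0\}L_0g^5)>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Gamma$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[2,\infty)$, with $\Gamma'\ge\frac14$ on $[-1,1]$. Put $\Gamma_r(x)=\Gamma(x/r)$. For $h$ as in (A1), stationarity gives $\nu_0(L_0(\Gamma_rh))=0$, that is,
\begin{equation}\label{eq:flux}
\theta_0\,\nu_0(\Gamma_r'\,gh)=-\nu_0(\Gamma_rL_0h).
\end{equation}
For $h=g^k$ with $k$ odd, this yields $\nu_0(\one\{|x|\le r\}g^{k+1})\le C_kr$. On $\{|x|\le1,|g|\ge1\}$ we have $1+|z|\le C|g|$. The set $\{|x|\le1,|g|\le1\}$ is compact, so the density of $\nu_0$ is bounded on it. This proves (i).

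Denote the density by $\nu_0(x,y)$. Let $r\to0$ in \eqref{eq:flux} with $h=g^5$. By Fatou's lemma the quantity in (ii) is at least $\theta_0\int g(0,y)^6\nu_0(0,y)\,dy$. Suppose that this integral is zero. Then the density vanishes on the line $x=0$. Letting $r\to0$ in \eqref{eq:flux} with $h\in C_c^\infty$ gives $\nu_0(\one\{x>0\}L_0h)=0$. By Echeverr\'ia's theorem and (A3), $\nu_0(x>0)$ is $0$ or $1$. But from any starting point $X_1$ takes both signs with positive probability. This follows from the support theorem, since holding $Y$ at a large negative or positive level forces either sign. This contradicts the invariance of $\nu_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fhn}]
\textbf{Lower bound.} We have $F''=-6\theta_0x$ and $F'''=-6\theta_0$, so case (S) applies, with $\lambda^2\ge C^{-1}(x^2+\D^2(g^2+\D))$. The function $r\mapsto r/(x^2+\D^2r)$ is nondecreasing, and therefore
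\[
\frac{g^2+\D}{\varrho^2}\le\frac C{\D^6}\,\frac{g^2+1}{x^2+\D^2}.
\]
By Lemma \ref{lem:density}(i) and a dyadic decomposition in $x$, $\int(1+|z|)^p(x^2+\D^2)^{-1}d\nu_0\le C_p/\D$. So \eqref{eq:tv} is at most $C\delta^2n/\D^7+o(1)$, and we conclude as in Theorem \ref{thm:lower}.

\smallskip
\textbf{Error on one step.} We work under $\PP_{\theta_n}$. Since $X_{(i+1)\D}-X_{i\D}=\theta_n\D\int_0^1g(Z_{(i+u)\D})\,du$,
\begin{equation}\label{eq:ratio}
\tilde\theta_n-\theta_n=\theta_n\frac{\sum d_ig_i^4\,\epsilon_i}{\sum d_ig_i^4\,G_i},\qquad\epsilon_i=\int_0^1g(Z_{(i+u)\D})\,du-G_i .
\end{equation}
Take the window $[i\D,(i+1)\D]$, drop the index $i$ from $p_{k,i}$, and put $\rho(u)=X_{(i+u)\D}-p_0-p_1P_1(u)$. The function $\rho-p_2P_2$ is orthogonal to the polynomials of degree two, and $\int P_1P_2^2=0$. Expanding the cubes gives
\[
\epsilon_i=-3p_0\Big(\int\rho^2-\frac65p_2^2\Big)-3p_1\int P_1\rho^2-\int(\rho^3-p_2^3P_2^3).
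\]
The last term is $O(\D^{9/2})$. The two quadratic forms have type 3. Direct integration gives $\cE_3p_0^2=\frac1{120}$, $\cE_3p_1^2=-\frac3{280}$ and $\cE_3p_2^2=\frac1{504}$. Hence
\[
\cE_3\int\rho^2=\frac3{280}-\frac1{120}=\frac1{420}=\frac65\,\cE_3p_2^2 .
\]
The symmetry $u\mapsto1-u$ gives $\cE_3\int P_1\rho^2=0$. By \eqref{eq:centred}, both forms belong to $\cC(3)$. Moreover $p_0=X_*+\D V_*/2+O(\D^{3/2})$ and $p_1=\D V_*/\sqrt{12}+O(\D^{3/2})$. With $R_i=C(1+|Z_{i\D}|)^C$ we obtain
\begin{equation}\label{eq:local}
|\E_*\epsilon_i|\le R_i(\D^4|X_{i\D}|+\D^{9/2}),\qquad\E_*\epsilon_i^2\le R_i\D^6(X_{i\D}^2+\D^2),\qquad\E_*|G_i-g_i|\le R_i\sqrt\D .
\end{equation}

\smallskip
\textbf{Sums over the sign changes.} For odd $k\ge3$ let $\Sigma_k=\sum d_ig_i^k$. Summation by parts gives
\[
\Sigma_k=-\sum_{i=1}^{n-1}\one\{X_{(i-1)\D}>0\}(g_i^k-g_{i-1}^k)+O_{\PP}(1).
\]
By It\^o's formula and Lemma \ref{lem:lln}, $\Sigma_k/T\to-\nu_0(\one\{x>0\}L_0g^k)$ in probability.

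Let $\Omega_n$ be the event that $g(Z)$ oscillates by at most $\D^{1/3}$ on every step and that $\max_i|g_i|\le\D^{-1/2}$. Its probability tends to one, by the moment bounds and $n\le\D^{-2}$. On $\Omega_n$, for large $n$, $d_i\ne0$ implies
\[
|X_{i\D}|\le C\D(1+|g_i|)\le1,\qquad R_i\le C(1+|g_i|)^C .
\]
If $d_ig_i<0$, then $g(Z)$ changes sign during the preceding step, so $|g_i|\le\D^{1/3}$. Therefore $\sum|d_i||g_i|^k\le\Sigma_k+2T$ on $\Omega_n$. It follows that
\[
\sum_i|d_i|\,g_i^4(1+|g_i|)^p=O_{\PP}(T)\qquad\text{for every }p .
\]

Combine this with \eqref{eq:local}. The compensator of the numerator in \eqref{eq:ratio} is $O_{\PP}(T\D^{9/2})$. Its martingale part has predictable variation $O_{\PP}(T\D^8)$, so it is $O_{\PP}(\sqrt T\D^4)$ by Lenglart's inequality. By the same inequality the denominator is $\Sigma_5+O_{\PP}(T\sqrt\D)$. The limit of $\Sigma_5/T$ is positive by Lemma \ref{lem:density}(ii). Since $T\D\to0$,
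\[
\tilde\theta_n-\theta_n=O_{\PP}\big(\D^4/\sqrt T+\D^{9/2}\big)=O_{\PP}\big(\sqrt{\D^7/n}\big).\qedhere
\]
\end{proof}

\end{document}
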